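# A Dimension-Free Geometric Branching Method for Robust Maximization of Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of the worst of $K$ convex quadratic functions over a box of arbitrary dimension. For one quadratic form, the best ratio attainable in polynomial time is $2/\pi$. For $K$ forms, the semidefinite relaxation can lose a factor of order $K^2$. We show that this loss can be avoided entirely. A geometric branching algorithm attains the ratio $2/\pi-\epsilon$ with a search tree of size $\exp(K\,\mathrm{poly}(\epsilon^{-1}\log 2K))$, whatever the dimension. The ratio is optimal, and under the exponential time hypothesis the exponent is optimal in $K$ up to logarithmic factors. We then allow linear terms and an arbitrary ambiguity set with $m$ parameters. This problem reduces to problems of dimension $\mathrm{poly}(m)$, whose best solution is at least as good as every point of the box scaled by $\sqrt{2/\pi}-\epsilon$.

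## 1 Introduction

This paper concerns the robust maximization problem

$$\max_{x\in X}\ \min_{k\in[K]}\ f_k(x),\tag{RM}$$

in which $X\subset\mathbb R^n$ is a polytope and the candidate functions $f_k$ are convex. Luo and Mehrotra [22] give a geometric branch-and-bound method for (RM), prove its finite convergence, and test it on convex quadratic functions over a box. The instances they solve to optimality have dimension two or three. They conclude that the model is best suited to low-dimensional problems.

Exact solution in high dimension is NP-hard already for $K=1$, but the approximability of this nominal case is known. A positive semidefinite form can be maximized over the cube $[-1,1]^n$ with ratio $2/\pi$ [25], and any larger constant ratio is NP-hard [13]. We ask how much harder the inner minimum makes the problem. For every fixed amount of ambiguity, the approximation threshold turns out to be the same.

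### 1.1 Motivation

In [22], (RM) is the master problem for the functionally robust model

$$\max_{x\in X}\ \inf_{d\in\mathcal D}\ f(x,d).\tag{FRO}$$

We treat this model directly for an arbitrary set $\mathcal D\subseteq\mathbb R^m$ and

$$f(x,d)=\|A(d)x\|^2+b(d)^\top x+c(d),\qquad A(d)=\sum_{a=1}^m d_aA_a,\quad b(d)=\sum_{a=1}^m d_ab_a.\tag{1}$$

The function $c$ is arbitrary. Taking $\mathcal D$ to be the set of coordinate vectors gives (RM) with general convex quadratic candidates. Polynomial dependence on $d$ is covered by treating monomials as additional parameters.

The following standard example (cf. [23]) shows why the nominal theory does not carry over directly.

**Example 1.1.** Let $X=[-1,1]^2$ and $f_k(x)=(x_1\cos\frac{\pi k}{K}+x_2\sin\frac{\pi k}{K})^2$. Every $f_k$ has expected value $1$ at a random vertex of $X$, so the semidefinite relaxation of (RM) has value at least $1$. However, every $x$ is within angle $\pi/(2K)$ of a line on which some $f_k$ vanishes. The optimal value is therefore at most $\pi^2/(2K^2)$.

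### 1.2 Contributions

Let $L$ denote the bit length of the input.

1. We give a branching rule that makes the covariance of a semidefinite relaxation small in every direction, with a number of nodes independent of $n$ (Theorem 2.1).

2. For $K$ positive semidefinite forms on the cube, we obtain the ratio $2/\pi-\epsilon$ in time $\exp(K\,\mathrm{poly}(\epsilon^{-1}\log 2K))\,\mathrm{poly}(L)$ (Theorem 3.2). We know of no earlier guarantee for this problem that is independent of $K$ and takes polynomial time for each fixed $K$.

3. For (1), we construct a bounded number of affine images of a $\mathrm{poly}(m)$-dimensional box inside the cube. Every $y$ with $\|y\|_\infty\le(1-\epsilon)\sqrt{2/\pi}$ is dominated by a point $x$ in one of them, meaning that $f(x,d)\ge f(y,d)$ for all $d$ (Theorem 4.4). The construction does not use $\mathcal D$. It extends to centrally symmetric polytopes, where it matches the nominal guarantee of [24] to leading order.

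4. We show that every constant ratio needs time exponential in $K$ under the exponential time hypothesis. In polynomial time, a ratio of order $K^{-2}$ is attainable, while $K^{-2+\gamma}$ is NP-hard (Section 5).

### 1.3 Organization of this paper

Section 1.4 reviews related work. Section 2 develops the branching method and the rounding of its output. Section 3 treats finitely many candidate functions, and Section 4 treats general ambiguity sets. Section 5 proves the lower bounds.

### 1.4 Literature review

#### 1.4.1 Robust and max–min quadratic optimization

The nominal guarantees are due to Nesterov [25] for the cube and to Nemirovski, Roos and Terlaky [24] for intersections of concentric ellipsoids. For $K$ real forms on a Euclidean ball, the worst-case gap of the semidefinite relaxation has order $K^2$ [23]. The rank-one case is the furthest hyperplane problem, which has no polynomial-time approximation scheme unless P = NP [19]. A nominal approximation algorithm does yield a good *distribution* over decisions [14], but Example 1.1 shows that such a distribution need not contain a good decision.

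Problems with a fixed total number of quadratic constraints are tractable [7, 11]. This does not cover a box, whose description grows with $n$. Maximin dispersion, where the Hessians are multiples of the identity, is studied in [17, 21].

The closest result in spirit is the $0.878$-approximation for a fixed number of simultaneous Max-Cut instances [10], which also treats high-variance and low-variance parts separately. Under the unique games conjecture, that problem is strictly harder to approximate than a single instance [9].

#### 1.4.2 Branching and rounding methods

Disjunctions along eigenvectors of a relaxed covariance matrix are used in [27]. The idea of reducing correlations before rounding comes from work on semidefinite hierarchies [5, 26], with faster implementations in [16]. We use only the basic relaxation and bound the depth by a determinant.

Our rounding combines Nesterov's argument with the linear shrinking of biases used for Max-Bisection in [1]. We also use a variant of Lewis's change of density [20], barycentric spanners [2], and Lovász's colorful Helly theorem [6].

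## 2 A Geometric Branching Method for Semidefinite Relaxations

### 2.1 Notation and standard facts

All input data are rational. A rational positive semidefinite matrix can be written as $A^\top A$ with $A$ rational in polynomial time: diagonalize it by congruence, and write each pivot as a sum of squares using a binary expansion.

Let $X=\{x:|h_j^\top x|\le1,\ j\in[J]\}$ be bounded. Put

$$\alpha=\sqrt{2/\pi}\ \text{ for the cube},\qquad \alpha=(1+2\ln 4J)^{-1/2}\ \text{ for any other }X.$$

For the cube, the $h_j$ are the coordinate vectors. Given $\epsilon\in(0,\frac12]$, fix a rational $\beta$ with $1-\epsilon/2\le\beta/\alpha\le1-\epsilon/4$.

A *weight matrix* is a matrix $P=\sum_jp_jh_jh_j^\top$, where the $p_j$ are positive rationals summing to one. The norm $\|x\|_P=(x^\top Px)^{1/2}$ is at most $1$ on $X$.

We identify quadratic forms with their matrices. For $Q\succeq0$, let

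$$\operatorname{sdp}(Q)=\max\{\langle Q,S\rangle:S\succeq0,\ h_j^\top Sh_j\le1\ \ \forall j\}.$$

This function is subadditive. If $|u^\top x|\le c$ on $X$, then $u\in c\operatorname{conv}\{\pm h_j\}$, so $\operatorname{sdp}(uu^\top)\le c^2$. Applying this to $u=R^\top h_j$ gives

$$\operatorname{sdp}(R^\top QR)\le c^2\operatorname{sdp}(Q)\quad\text{whenever }RX\subseteq cX.\tag{2}$$

**Fact A** (nominal problem [24, 25]). Given $Q\succeq0$, one can find in expected polynomial time a weight matrix $P$ and a point $x\in X$ with

$$Q\preceq2\operatorname{sdp}(Q)P,\qquad x^\top Qx\ge\tfrac14\alpha^2\operatorname{sdp}(Q).$$

Here $P$ comes from the dual program. The constants leave room to round $x$ to a grid of polynomial bit length that depends only on $X$. We always do so.

**Fact B** (Gaussian concentration [12]). Let $\omega$ be a standard Gaussian vector and $F$ a locally Lipschitz function. Then $\operatorname{Var}F(\omega)\le\mathbb E\|\nabla F(\omega)\|^2$. If $F$ is $\nu$-Lipschitz, then $\Pr(F-\mathbb EF\ge s)\le e^{-s^2/(2\nu^2)}$ for $s\ge0$.

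The convex programs below have bounded feasible sets that contain a ball of polynomial bit length. The ellipsoid method [15] therefore gives rational feasible points of any prescribed accuracy in polynomial time.

### 2.2 The branching algorithm

The relaxation of $X$ is

$$\mathcal M=\{Z=(\mu,S):\ S\succeq\mu\mu^\top,\ h_j^\top Sh_j\le1\ \ \forall j\}.$$

Write $\Sigma=S-\mu\mu^\top$ and let $g\sim N(0,\Sigma)$. For a quadratic polynomial $\ell$, the quantity $\ell[Z]=\mathbb E\,\ell(\mu+g)$ is affine in $Z$.

A *node* is a finite list $\mathcal L$ of quadratic polynomials. Its *region* is $\{\xi\in X:\ell(\xi)\le0\ \forall\ell\in\mathcal L\}$. Given a weight matrix $P$ and a positive integer $N$, define

$$F_{\mathcal L}(Z)=\ln\det(I+N^2P\Sigma)-2N^2\max\Big\{0,\ \max_{\ell\in\mathcal L}\ell[Z]\Big\}.$$

The matrix $\Sigma$ is concave in $Z$ in the semidefinite order, so $F_{\mathcal L}$ is concave. Its first term lies in $[0,N^2]$, because $\operatorname{tr}(P\Sigma)\le1$.

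**Algorithm 1.** Starting from a given root, process each node $\mathcal L$ as follows.

1. Find $Z\in\mathcal M$ that maximizes $F_{\mathcal L}$ to within $1/10$.
2. If $\ell[Z]>1$ for some $\ell\in\mathcal L$, prune the node.
3. If $N^2\Sigma\preceq32P^{-1}$, return $Z$ and stop.
4. Otherwise find $v$ with $v^\top P^{-1}v\le1$ and $N^2v^\top\Sigma v\ge16$. For each $i=-N,\dots,N$, create a child by appending the polynomial $(Nv^\top\xi-i)^2-1$.

Step 4 covers the region by parallel slabs, since $|v^\top\xi|\le1$ on $X$. The vector $v$ is found by symmetric elimination and scaling. The gap between $32$ and $16$, together with $\Sigma\preceq P^{-1}$, allows us to round $v$ to a grid that depends only on $P$ and $N$. Thus bit lengths do not grow along a branch.

**Theorem 2.1.** *Algorithm 1 visits $\exp(O(N^2\log 2N))$ nodes. If the region of the root $\mathcal L_0$ is nonempty, it returns a point. Every returned point $Z\in\mathcal M$ satisfies*

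$$\ell[Z]\le1\quad(\ell\in\mathcal L_0),\qquad N^2\Sigma\preceq32P^{-1}.$$

*Proof.* Let $Z$ be the point computed at a node $\mathcal L$, and $Z'$ the point computed at an unpruned child $\mathcal L'$. Put $B=P^{-1}+N^2\Sigma$ and $B'=P^{-1}+N^2\Sigma'$.

The child passes Step 2, so $N^2v^\top\Sigma'v\le2$. Hence $v^\top B'v\le3$, while $v^\top Bv\ge16$. One of the eigenvalues $\lambda_i$ of $B^{-1}B'$ is therefore less than $1/4$, and

$$\ln\det\frac{B+B'}2-\frac{\ln\det B+\ln\det B'}2=\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\ge\ln\frac54 .$$

The covariance at $(Z+Z')/2$ dominates $(\Sigma+\Sigma')/2$, and the second term of $F_{\mathcal L}$ is concave. Thus

$$F_{\mathcal L}(Z)+\tfrac1{10}\ \ge\ F_{\mathcal L}\big(\tfrac{Z+Z'}2\big)\ \ge\ \tfrac12F_{\mathcal L}(Z)+\tfrac12F_{\mathcal L}(Z')+\ln\tfrac54 .$$

It follows that $F_{\mathcal L'}(Z')\le F_{\mathcal L}(Z')\le F_{\mathcal L}(Z)-1/5$. Values at unpruned nodes lie in $[-2N^2,N^2]$. So the depth is at most $15N^2+1$, which gives the node count.

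If $\xi$ belongs to the region of $\mathcal L$, then $F_{\mathcal L}(\xi,\xi\xi^\top)=0$. The computed point has value at least $-1/10$, whereas failing Step 2 would give it a value below $-N^2$. Hence no node containing $\xi$ is pruned. Following such nodes down the finite tree leads to Step 3. The last assertion follows from Steps 2 and 3. ∎

### 2.3 Rounding the returned point

Hyperplane rounding discards the mean $\mu$, which now carries the information gained by branching. The next lemma keeps the mean with no loss in the constant $\alpha$.

**Lemma 2.2.** *Let $Z\in\mathcal M$ satisfy $N^2\Sigma\preceq32P^{-1}$. There is an explicit smooth function $x=x(\omega)$ of a standard Gaussian vector with the following properties.*

*(a) $\Pr(x\in X)\ge1/2$ and $\mathbb E\|x\|_P^2\le2\alpha^2$. For the cube, $x\in X$ always.*

*(b) $\mathbb Ex=\beta\mu$ and $\mathbb Exx^\top\succeq\beta^2S$. Hence $\mathbb Ef(x)\ge\mathbb Ef(\beta(\mu+g))$ for every convex quadratic $f$.*

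*(c) $\|x(\omega)-x(\omega')\|_P\le\dfrac{24\alpha}{\epsilon N}\|\omega-\omega'\|$.*

*Proof.* Let $g=\Sigma^{1/2}\omega$. The map $\omega\mapsto g$ has Lipschitz constant at most $\sqrt{32}/N$ into $\|\cdot\|_P$. For (c), it suffices that $g\mapsto x$ be $(4\alpha/\epsilon)$-Lipschitz in $\|\cdot\|_P$.

*General $X$.* Take $x=\beta(\mu+g)$. With probability at least $1/2$, every $|h_j^\top g|$ is at most $\sqrt{2\ln4J}$ times its standard deviation. In that event, Cauchy–Schwarz and $h_j^\top Sh_j\le1$ give $|h_j^\top(\mu+g)|\le1/\alpha$. The other claims are immediate.

*The cube.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For all $t$,

$$(2\Phi(t)-1)^2+4\varphi(t)^2\ge2/\pi.\tag{3}$$

Indeed, the left side is even and equals $2/\pi$ at $0$. Its derivative $4\varphi(t)(2\Phi(t)-1-2t\varphi(t))$ is nonnegative for $t\ge0$.

Put $\rho=\beta/\alpha$ and $\sigma_i^2=\Sigma_{ii}\le1-\mu_i^2$. Define $t_i$ by $2\Phi(t_i)-1=\beta\mu_i$. By (3),

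$$4\varphi(t_i)^2\ge\alpha^2(1-\rho^2\mu_i^2)\ge\alpha^2\max\{\sigma_i^2,\,1-\rho^2\}.\tag{4}$$

Let $\zeta$ be a standard normal variable, and let

$$\psi_i(s)=2\Phi\Big(\frac{\rho s+t_i}{\sqrt{1-\rho^2}}\Big)-1=\mathbb E\operatorname{sign}\big(\rho s+\sqrt{1-\rho^2}\,\zeta+t_i\big).$$

Then $\mathbb E\psi_i(\zeta)=\beta\mu_i$, $\ \mathbb E\zeta\psi_i(\zeta)=2\rho\varphi(t_i)$, and $|\psi_i'|\le\alpha/\sqrt{1-\rho^2}$. Set

$$x_i=(1-\theta_i)\beta\mu_i+\theta_i\psi_i(g_i/\sigma_i),\qquad\theta_i=\frac{\alpha\sigma_i}{2\varphi(t_i)},$$

with $x_i=\beta\mu_i$ if $\sigma_i=0$.

By (4), $\theta_i\le1$. Hence $x\in X$ and $\|x\|_P^2\le1\le2\alpha^2$, which is (a). Again by (4), $|\partial x_i/\partial g_i|\le\alpha/(1-\rho^2)\le4\alpha/\epsilon$. Since $P$ is diagonal, (c) follows.

The residual $w=x-\beta(\mu+g)$ satisfies $\mathbb Ew_i=\mathbb Ew_ig_i=0$. Moreover, $w_i$ is a function of $g_i$, and $\mathbb E[g_j\mid g_i]$ is a multiple of $g_i$. So $\mathbb Ew_ig_j=0$ for all $j$. Therefore $\mathbb Exx^\top=\beta^2S+\mathbb Eww^\top$, which proves (b). ∎

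## 3 An Algorithm for Finitely Many Candidate Functions

In this section $X=[-1,1]^n$ and $f_k(x)=\|A_kx\|^2$. We write $Q_k=A_k^\top A_k$.

A candidate can be exponentially larger elsewhere on the cube than at the optimum. A rounding error that is small relative to its range can then destroy its value. The algorithm handles this as follows.

1. Split $\mathbb R^n$ into a low-dimensional subspace and a complement on which each $f_k$ is controlled by a scale $t_k$.
2. Enumerate the low-dimensional component.
3. Branch and round in the complement, with errors that are small relative to $t_k$.
4. Add a random perturbation that makes $f_k$ large whenever $t_k$ is large.

### 3.1 Splitting the space

**Lemma 3.1.** *Let $r$ be a positive integer and $\kappa=\lceil6\sqrt{Kr}\rceil$. In time $\mathrm{poly}(L,r)$ one can find a matrix $M\succeq0$, a weight matrix $P$, and a projection $\Pi$ of rank $q\le Kr$ with the following properties. Put $R=I-\Pi$ and $t_k=1+\langle Q_k,M\rangle$. Then, for all $i$, $k$ and $x$,*

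*(a) $M_{ii}\le1$ and $A_kMA_k^\top\preceq(t_k/r)I$;*

*(b) $\|A_kRx\|\le\kappa\sqrt{t_k}\,\|x\|_P$;*

*(c) $\|\Pi x\|_\infty\le\kappa\|x\|_P$.*

*Proof.* The matrices $M\succeq0$ that satisfy (a) form a compact convex set $\mathcal F$. A small multiple of $I$ is strictly feasible. Choose $M\in\mathcal F$ that maximizes $\sum_k\ln t_k$ to within $\ln2$.

For $M'\in\mathcal F$, let $z_k=(1+\langle Q_k,M'\rangle)/t_k$. Comparing $M$ with $M+(M'-M)/(2K)$ gives

$$2\ge\prod_k\Big(1-\frac1{2K}+\frac{z_k}{2K}\Big)\ge\frac12\Big(1+\frac1{2K}\sum_kz_k\Big).$$

So $\langle\sum_kQ_k/t_k,M'\rangle\le6K$ on $\mathcal F$. By semidefinite duality, we can compute rational $p^\circ\ge0$ and $Y_k\succeq0$ with $\sum_ip_i^\circ+\sum_k\operatorname{tr}Y_k\le7K$ and

$$\sum_kQ_k/t_k\preceq\operatorname{Diag}(p^\circ)+\sum_kA_k^\top\big(rY_k-(\operatorname{tr}Y_k)I\big)A_k .$$

Each matrix $rY_k-(\operatorname{tr}Y_k)I$ has at most $r$ positive eigenvalues. Symmetric elimination thus yields a rational subspace $V$ of codimension $q\le Kr$ such that

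$$\|A_kx\|^2\le t_k\,x^\top\operatorname{Diag}(p^\circ)x\qquad(x\in V,\ k\in[K]).\tag{5}$$

Write $V=\ker U$, where $U$ has $q$ independent rows and columns $u_1,\dots,u_n$. Choose numbers $\underline p_i\ge\max\{p_i^\circ/(28K),\,1/(4n)\}$ with sum $1/2$. Minimize $\ln\det(UP^{-1}U^\top)$ over $P=\operatorname{Diag}(p)$, subject to $p\ge\underline p$ and $\sum_ip_i=1$. This function is convex by the Cauchy–Binet formula. Its partial derivatives are $-\gamma_i$, where

$$\gamma_i=p_i^{-2}u_i^\top(UP^{-1}U^\top)^{-1}u_i,\qquad\sum_ip_i\gamma_i=q .$$

At a minimizer, every index with $p_i>\underline p_i$ has the largest $\gamma_i$. Hence $q\ge\sum_i(p_i-\underline p_i)\gamma_i=\frac12\max_i\gamma_i$. The second derivatives are $O(n^2)$ on the feasible set, so a sufficiently accurate rational solution has $\gamma_i\le3q$ for all $i$.

Let $\Pi=P^{-1}U^\top(UP^{-1}U^\top)^{-1}U$, with $\Pi=0$ if $q=0$. Then $R$ is the $P$-orthogonal projection onto $V$. Property (b) follows from (5) and $p^\circ\le28Kp$. Cauchy–Schwarz gives $|(\Pi x)_i|\le\sqrt{\gamma_i}\,\|\Pi x\|_P$, which proves (c). ∎

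### 3.2 The approximation guarantee

**Theorem 3.2.** *Let $X=[-1,1]^n$ and $f_k(x)=\|A_kx\|^2$. A randomized algorithm with running time $\exp(K\,\mathrm{poly}(\epsilon^{-1}\log2K))\,\mathrm{poly}(L)$ finds, with probability at least $2/3$, a point $x\in X$ with*

$$\min_kf_k(x)\ \ge\ \Big(\frac2\pi-\epsilon\Big)\max_{\xi\in X}\min_kf_k(\xi).$$

*Proof.* Proposition 5.2, whose proof is independent of this section, determines the optimal value to within a factor $O(K^2)$. If that value is zero, there is nothing to do. Otherwise, by trying $\mathrm{poly}(K/\epsilon)$ scalings, we may assume that it lies in $[1,(1+\epsilon)^2]$. Let $\xi^*$ be optimal and put $y=\beta\xi^*$.

For a large absolute constant $C$, set

$$\lambda=\lceil C\epsilon^{-1}\ln2K\rceil,\qquad\delta=\lambda^{-4},\qquad r=\lambda^8 .$$

Apply Lemma 3.1 and set $N=\kappa\lambda^7$.

*Enumeration.* We construct a finite subset of the range of $\Pi$ that contains a point $z$ satisfying

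$$\kappa\|z-\Pi y\|_P\le\delta,\qquad\|A_k(z-\Pi y)\|\le\delta\sqrt{t_k}\ \ \text{ whenever }\ \|A_kz\|<2\kappa\sqrt{t_k}.\tag{6}$$

If $q=0$, take $z=0$. Otherwise consider the $K+1$ forms $\kappa^2\|z\|_P^2$ and $\|A_kz\|^2/t_k$ on the range of $\Pi$. Write each as a sum of at most $q$ terms $c\,u(z)^2$, with $u$ a rational linear form and $1\le c\le4$.

For each such $u$, take the hyperplanes on which $u$ equals a multiple of $\delta/(2q)$ in $[-2\kappa,2\kappa]$. Choose one point in every cell, of every dimension, of this arrangement. There are $\mathrm{poly}(K\lambda)$ hyperplanes in dimension $q$. So there are $\exp(O(q\log(K\lambda)))$ cells, and they can be listed by linear programming.

Let $z$ be the chosen point in the cell of $\Pi y$. Suppose that one of the quadratic forms is below $4\kappa^2$ at $z$ or at $\Pi y$. Then each of its linear forms differs by at most $\delta/(2q)$ between the two points, so its value at $z-\Pi y$ is at most $\delta^2$. Since $\|\Pi y\|_P\le1$, this proves (6).

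The algorithm performs the remaining steps for every chosen point. We analyze them for this $z$.

*Branching.* Choose rationals $s_k$ with $(\beta/\sqrt{t_k}-2\delta)_+\le s_k\le(\beta/\sqrt{t_k}-\delta)_+$. Run Algorithm 1 from the root consisting of the polynomials

$$\frac{\kappa^2}{\delta^2}\|z-\beta\Pi\xi\|_P^2-1\qquad\text{and}\qquad\frac1{\delta^2}\Big(s_k^2-\frac{\|A_k(z+\beta R\xi)\|^2}{t_k}\Big),$$

the latter for all $k$ with $\|A_kz\|<2\kappa\sqrt{t_k}$. By (6), the region of this root contains $\xi^*$. Let $x=x(\omega)$ be the rounding of the returned point. Theorem 2.1, Jensen's inequality and Lemma 2.2(b) give

$$\kappa\|z-\Pi\,\mathbb Ex\|_P\le2\delta,\qquad\mathbb E\|A_k(z+Rx)\|^2\ge t_k(s_k^2-\delta^2).\tag{7}$$

The second inequality also holds for the indices omitted from the root. For these, Lemma 3.1(b) gives $\|A_k(z+Rx)\|\ge\kappa\sqrt{t_k}$, and $s_k\le1$.

*Perturbation.* Let $\omega'$ be an independent standard Gaussian vector, and put

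$$x^\circ=z+Rx+\lambda^{-2}M^{1/2}\omega',\qquad\eta_k=\|A_kx^\circ\|/\sqrt{t_k}.$$

By (7), $\mathbb E\eta_k^2\ge s_k^2-\delta^2+\lambda^{-4}(1-1/t_k)$.

By Lemmas 2.2(c) and 3.1(b), the Lipschitz constant of $\eta_k$ in $\omega$ is at most $24\kappa/(\epsilon N)\le\lambda^{-6}$. By Lemma 3.1(a), its Lipschitz constant in $\omega'$ is at most $\lambda^{-2}r^{-1/2}=\lambda^{-6}$. Thus $\eta_k$ is $\lambda^{-5}$-Lipschitz in $(\omega,\omega')$, and $\mathbb E\eta_k\ge(\mathbb E\eta_k^2)^{1/2}-\delta$. By Fact B, with probability at least $1-Ke^{-\lambda^2/2}\ge0.9$,

$$\eta_k\ge\max\big\{s_k,\ \lambda^{-2}\sqrt{1-1/t_k}\big\}-3\delta\qquad\text{for all }k.\tag{8}$$

*Return to the cube.* Let $\Delta=x^\circ-x=z-\Pi x+\lambda^{-2}M^{1/2}\omega'$. By (7) and Lemma 3.1(a),(c), each $\Delta_i$ has mean at most $2\delta\le1/(2\lambda)$ in absolute value and is $\sqrt2\lambda^{-2}$-Lipschitz.

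Let $\bar\Delta$ be obtained by clipping the coordinates of $\Delta$ to $[-1/\lambda,1/\lambda]$. Fact B gives

$$\mathbb E(\Delta_i-\bar\Delta_i)^2\le\int_0^\infty4s\,e^{-\lambda^4(s+1/(2\lambda))^2/4}\,ds\le e^{-\lambda^2/16}.$$

The weights sum to one and $\kappa^2/\delta^2=O(K\lambda^{16})$. So Markov's inequality gives $\kappa\|\Delta-\bar\Delta\|_P\le\delta$ with probability at least $0.9$. Suppose that this and (8) both hold, and define

$$x^\dagger=x^\circ-R(\Delta-\bar\Delta)=x+\bar\Delta+\Pi(\Delta-\bar\Delta).$$

The second expression shows that $\|x^\dagger\|_\infty\le1+2/\lambda$. The first shows that $\|A_kx^\dagger\|\ge\sqrt{t_k}(\eta_k-\delta)$. There are two cases.

- If $\sqrt{t_k}\le4\lambda^2$, then $\|A_kx^\dagger\|\ge\beta-6\delta\sqrt{t_k}\ge\beta-24\lambda^{-2}$.
- If $\sqrt{t_k}>4\lambda^2$, then $\|A_kx^\dagger\|\ge\sqrt{t_k}(\lambda^{-2}/2-4\delta)\ge1$.

For large $C$, the point $x^\dagger/(1+3/\lambda)$ therefore lies in $X$ and has value at least $(1-\epsilon)^2\alpha^2$. Both conclusions have slack, so polynomially many bits suffice for the sampling. The algorithm returns the best feasible point that it finds. Replacing $\epsilon$ by $\epsilon/4$ gives the stated ratio.

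Finally, $q\le K\lambda^8$ and $N^2=O(K\lambda^{22})$. The cell count and Theorem 2.1 give the running time. ∎

## 4 A Generalized Method for Arbitrary Ambiguity Sets

We now consider the family (1) on any $X$ from Section 2.1. A union bound over candidates is no longer available. Also, since $c(d)$ is arbitrary, a relative error in the objective has no meaning. We therefore aim for exact domination of a slightly smaller feasible set.

We first obtain an additive guarantee. We then show that a move within a fixed low-dimensional subspace compensates for the additive error.

### 4.1 An additive guarantee

**Proposition 4.1.** *Let $U$ have $r$ rows, and let $C_1,\dots,C_m$ be matrices of equal size. Suppose that $Q=U^\top U+\sum_aC_a^\top C_a$ satisfies $\alpha^2Q\preceq\chi P$ for a given weight matrix $P$ and integer $\chi\ge1$. Write $\Gamma(x)=(\langle C_ax,C_{a'}x\rangle)_{a,a'}$, and let $\delta\in(0,1)$.*

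*One can compute a set $\mathcal Y\subset X$ of $O(m\chi/\delta)^{r+m^2}$ points such that every $y\in\beta X$ has a point $z\in\mathcal Y$ with*

$$\|U(z-y)\|_\infty\le\delta,\qquad\Gamma(z)\succeq\Gamma(y)-\delta I.$$

*The output is always correct. The expected time is $\exp(\mathrm{poly}(m,r,\chi,1/\delta,1/\epsilon))$ times a polynomial in the input length.*

*Proof.* Let $T(y)$ list the $r+m^2$ entries of $Uy$ and $\Gamma(y)$. On $\beta X$ they lie in $[-\chi,\chi]$. Put $\delta'=\delta/(5m)$.

For every point $t$ of a grid of spacing $\delta'$ in $[-\chi,\chi]^{r+m^2}$, run Algorithm 1 with the root polynomials $\pm(T_i(\beta\xi)-t_i)/\delta'-1$. If it returns $Z$, let $\bar u=\beta U\mu$ and $\bar\Gamma=\mathbb E\,\Gamma(\beta(\mu+g))$. These are within $2\delta'$ of $t$ entrywise.

Round $Z$ to $x$ by Lemma 2.2. Then $\mathbb EUx=\bar u$ and $\mathbb E\Gamma(x)\succeq\bar\Gamma$. The vector $(Ux,C_1x,\dots,C_mx)$ has expected squared norm at most $2\chi$, and it is $\nu$-Lipschitz in $\omega$ with $\nu=24\sqrt\chi/(\epsilon N)$. By Fact B and the product rule, every $T_i(x)$ has variance at most $8\chi\nu^2$.

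Choose $N$, polynomial in the parameters, so that $8\chi\nu^2(r+m^2)\le\delta'^2/4$. By Chebyshev's inequality, with probability at least $1/4$ we have both $x\in X$ and $\|T(x)-\mathbb ET(x)\|_\infty\le\delta'$.

Compute $x$ to polynomially many bits and move it slightly toward the origin. With constant probability, the resulting rational point $z$ passes the exact test

$$z\in X,\qquad\|Uz-\bar u\|_\infty\le2\delta',\qquad\Gamma(z)\succeq\bar\Gamma-2m\delta'I.$$

Repeat until a point passes, and add that point to $\mathcal Y$.

Given $y\in\beta X$, take a grid point within $\delta'$ of $T(y)$. Its root region contains $y/\beta$, so it contributes a point $z$. The corresponding pair $(\bar u,\bar\Gamma)$ is within $3\delta'$ of $T(y)$ entrywise. The two errors are thus at most $5\delta'$ and $5m\delta'=\delta$. ∎

### 4.2 Splitting all candidate functions at once

The next lemma is the barycentric spanner construction of [2].

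**Lemma 4.2.** *Given a rational subspace $V$ of codimension $r$, one can find in polynomial time a matrix $B$ whose $r$ columns are vertices of $X$, and a matrix $U$ with*

$$\ker U=V,\qquad UB=I,\qquad\|Ux\|_\infty\le2\quad(x\in X).$$

*Consequently $R=I-BU$ is a projection onto $V$, and $RX\subseteq(1+2r)X$.*

*Proof.* Write $V=\ker U_0$, where $U_0$ has $r$ rows. By linear programming, choose vertices for which $U_0B$ is invertible, and put $U=(U_0B)^{-1}U_0$. While some vertex $x$ has $|(Ux)_i|>2$, replace column $i$ of $B$ by $x$. Each replacement at least doubles $|\det U_0B|$, so there are polynomially many. ∎

We use the colorful Helly theorem [6] in the following form. Suppose that $m$ finite families of convex sets in an affine space of dimension $m-1$ each have empty intersection. Then one can select one set from each family so that the selected sets have empty intersection.

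**Lemma 4.3.** *In expected time $\exp(\mathrm{poly}(m))\,\mathrm{poly}(L)$ one can find a subspace $V'$ of codimension at most $6m^9$, matrices $C_1,\dots,C_m$, vectors $e_1,\dots,e_m\in\mathbb Q^m$, and points $v_1,\dots,v_s\in X$ with $s\le2m^5$, with the following properties. Put*

$$C(d)=\sum_a(e_a^\top d)C_a,\qquad|d|^2=\sum_a(e_a^\top d)^2.$$

*(a) If $x-y\in V'$, then $f(x,d)-f(y,d)=\|C(d)x\|^2-\|C(d)y\|^2$ for all $d$.*

*(b) $\alpha^2\operatorname{sdp}(\sum_aC_a^\top C_a)\le\mathrm{poly}(m)$.*

*(c) For every $x\in\mathbb R^n$ there is $w=\sum_i\tau_iv_i$ with $|\tau_i|\le1$ such that*

$$f(x+\theta w,d)\ge f(x,d)+\theta^2|d|^2/m\qquad\text{for all }\theta\in\mathbb R,\ d\in\mathbb R^m.$$

*Proof.* Let $\mathbf A(x)$ be the matrix with columns $A_1x,\dots,A_mx$, and let $G(x)=\mathbf A(x)^\top\mathbf A(x)$. Thus $d^\top G(x)d=\|A(d)x\|^2$. Call $x$ and $x'$ *conjugate* if $\mathbf A(x)^\top\mathbf A(x')=0$. For fixed $x$, this is a system of $m^2$ linear equations in $x'$. It implies $G(x+x')=G(x)+G(x')$.

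*One batch.* Let $V$ be a subspace of codimension $r$, and let $R$ be its projection from Lemma 4.2. We find $m$ points of $V\cap X$, with zero allowed, such that the sum $H$ of their matrices $G(\cdot)$ satisfies

$$Hd=0\ \Rightarrow\ A(d)R=0,\qquad\alpha^2\operatorname{sdp}(Q_H)\le8(m+1)(1+2r)^2.\tag{9}$$

Here $Q_H(x)=\operatorname{tr}(H^+G(Rx))$, and $H^+$ is the pseudoinverse.

Start with $m$ zero points. Let $\Pi_0$ denote the orthogonal projection onto the current $\ker H$. While the form $\operatorname{tr}(\Pi_0G(Rx))$ is nonzero, apply Fact A to it and replace a zero point by $Rx/(1+2r)$. The rank of $H$ increases each time. After at most $m$ steps, the first condition in (9) holds.

Next apply Fact A to $Q_H$ and put $v=Rx/(1+2r)$. If $\operatorname{tr}(H^+G(v))\le2(m+1)$, the second condition in (9) holds and we stop. Otherwise add $v$ to the batch. The range of $H$ is unchanged, and the determinant of $H$ on its range grows by a factor greater than $2(m+1)$.

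For the new $H$, the numbers $\operatorname{tr}(H^+G(\cdot))$ of the $m+1$ points sum to at most $m$. Delete a point whose number is at most $m/(m+1)$. For $0\preceq Y\preceq I$ we have $\det(I-Y)\ge1-\operatorname{tr}Y$, so the deletion divides the determinant by at most $m+1$.

Each exchange therefore doubles the determinant. All points come from the fixed grid of Fact A, so the process stops after polynomially many exchanges.

*Successive batches.* Let $T=m^2(m^2+1)$ and $V_1=\{x:b_a^\top x=0\ \forall a\}$. For $j=1,\dots,T$, compute a batch in $V_j$, with matrix $H_j$. Let $V_{j+1}$ consist of the vectors of $V_j$ that are conjugate to all points of this batch. The points of all batches form the list $v_1,\dots,v_s$. Points from different batches are conjugate.

Each round multiplies the bit length of the entries by $\mathrm{poly}(m)$ and adds $\mathrm{poly}(L)$. This gives the stated running time.

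The subspace $V=V_{T+1}$ has codimension $r\le m+Tm^3\le3m^7$. Let $R=I-BU$ be its projection from Lemma 4.2. Let $V'$ consist of the vectors of $V$ that are conjugate to all columns of $B$. Its codimension is at most $r(1+m^2)\le6m^9$.

*Proof of (b).* Let $E\subseteq\mathbb R^m$ be the span of the rows of the matrices $\mathbf A(v)$, $v\in V$. By (9), $E$ lies in the range of every $H_j$. So $e\mapsto\sum_je^\top H_j^+e$ is positive definite on $E$. Choose a rational basis $(e_a)$ of $E$ that is orthogonal for this form and has squared lengths in $[1/4,1]$. Then

$$(e_a^\top d)^2\le d^\top H_jd\qquad\text{for all }a,\ j,\ d.\tag{10}$$

Define the matrices $C_a$ by $\mathbf A(Rx)=\sum_a(C_ax)e_a^\top$. If $\dim E<m$, pad both lists with zeros. Then $A(d)R=C(d)$. Expanding each row of $\mathbf A(Rx)$ in the basis gives

$$\sum_a\|C_ax\|^2\le4\sum_j\operatorname{tr}(H_j^+G(Rx))=4\sum_jQ_{H_j}(Rx).$$

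The equality uses $V\subseteq V_j$. By (2) and (9), the left side of (b) is at most $32T(m+1)(1+2r)^4$.

*Proof of (a).* Let $x-y\in V'$. Then $b(d)^\top x=b(d)^\top y$, and $x-Rx=y-Ry$. This common vector lies in the span of the columns of $B$, so it is conjugate to $Rx-Ry=x-y$. Expanding the squares gives

$$\|A(d)x\|^2-\|A(d)y\|^2=\|A(d)Rx\|^2-\|A(d)Ry\|^2.$$

*Proof of (c).* Fix $a$ with $e_a\ne0$ and any $m$ batches. To each point $v$ of these batches, associate the convex set

$$\{d:\ e_a^\top d=1,\ \|A(d)v\|^2<1/m\}.$$

By (10), the sets of any one batch have empty intersection. The colorful Helly theorem selects one point from each batch so that the corresponding sets have empty intersection. The selected points are pairwise conjugate. By homogeneity, their sum $u$ satisfies $\|A(d)u\|^2\ge(e_a^\top d)^2/m$ for all $d$.

Use different batches for different $a$ and add the resulting vectors. From $m^2$ batches we obtain a vector $w_0$ with $\|A(d)w_0\|^2\ge|d|^2/m$ for all $d$. The $T$ batches thus give $m^2+1$ pairwise conjugate vectors $w_i$ with this property.

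Some combination $w=\sum_i\lambda_iw_i$ with $\max_i|\lambda_i|=1$ is conjugate to $x$, since this requires only $m^2$ linear equations. Also $w\in V_1$. Therefore

$$f(x+\theta w,d)-f(x,d)=\theta^2\sum_i\lambda_i^2\|A(d)w_i\|^2\ge\theta^2|d|^2/m.\qquad∎$$

### 4.3 Reduction to low dimension

**Theorem 4.4.** *For the family (1), one can compute a matrix $W\in\mathbb Q^{n\times q}$ with $q\le8m^9$ and a set $\mathcal X$ of $(m/\epsilon)^{O(m^9)}$ rational points such that:*

*(a) $\bar x+W[-1,1]^q\subseteq X$ for every $\bar x\in\mathcal X$;*

*(b) for every $y\in(1-\epsilon)\alpha X$ there are $\bar x\in\mathcal X$ and $\tau\in[-1,1]^q$ with*

$$f(\bar x+W\tau,d)\ge f(y,d)\qquad\text{for all }d\in\mathbb R^m.$$

*The output is always correct, and the expected time is $\exp(\mathrm{poly}(m/\epsilon))\,\mathrm{poly}(L)$.*

*Proof.* Apply Lemma 4.3. Then apply Lemma 4.2 to $V'$, whose codimension we call $r'$, to obtain $B'$ and $U'$. Set

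$$q=s+r',\qquad\theta=\frac{\epsilon}{2q},\qquad W=\theta\,[\,v_1\ \cdots\ v_s\ \ B'\,].$$

Let $U=U'/\beta$ and $Q=U^\top U+\sum_aC_a^\top C_a$. Each row of $U$ contributes at most $4\alpha^2/\beta^2\le8$ to $\alpha^2\operatorname{sdp}(Q)$. By Lemma 4.3(b) and Fact A, we can find a weight matrix with $\alpha^2Q\preceq\chi P$, where $\chi=\mathrm{poly}(m)$.

Apply Proposition 4.1 with

$$\delta=\Big(\frac{\theta^2}{2m\chi(1+r')}\Big)^2,$$

and let $\mathcal X=(1-\epsilon/2)\mathcal Y$. The size and time bounds follow. Since $W[-1,1]^q\subseteq(\epsilon/2)X$, (a) holds.

Let $y\in(1-\epsilon)\alpha X$. Then $y/(1-\epsilon/2)\in\beta X$. By Proposition 4.1 and scaling, some $\bar x\in\mathcal X$ satisfies

$$\|U'(y-\bar x)\|_\infty\le\beta\delta,\qquad\|C(d)\bar x\|^2\ge\|C(d)y\|^2-\delta|d|^2\quad\text{for all }d.$$

Put $x'=\bar x+B'U'(y-\bar x)$. Then $x'-y\in V'$ and $x'-\bar x\in r'\delta\alpha X$.

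Every $u\in\alpha X$ satisfies $\|C(d)u\|\le\sqrt\chi\,|d|$. Hence

$$\|C(d)x'\|\ge\|C(d)y\|-(\sqrt\delta+r'\delta\sqrt\chi)\,|d|.$$

Since also $\|C(d)y\|\le\sqrt\chi\,|d|$, Lemma 4.3(a) gives

$$f(x',d)-f(y,d)\ge-2\sqrt\chi\,(\sqrt\delta+r'\delta\sqrt\chi)\,|d|^2\ge-\theta^2|d|^2/m .$$

Let $w$ be the vector given by Lemma 4.3(c) for $x'$. Then $f(x'+\theta w,d)\ge f(y,d)$ for all $d$. Because $\beta\delta\le\theta$, the point $x'+\theta w$ lies in $\bar x+W[-1,1]^q$. ∎

**Corollary 4.5.** *Let $\operatorname{val}(Y)$ be the value of (FRO) on a set $Y$. For every nonempty $\mathcal D$,*

$$\operatorname{val}\big((1-\epsilon)\alpha X\big)\ \le\ \max_{\bar x\in\mathcal X}\ \max_{\tau\in[-1,1]^q}\ \inf_{d\in\mathcal D}f(\bar x+W\tau,d)\ \le\ \operatorname{val}(X).$$

*If $b=0$ and $c\ge0$, the middle value is at least $(1-\epsilon)^2\alpha^2\operatorname{val}(X)$.*

*Suppose that $\mathcal D$ is compact and given by polynomial inequalities of bounded degree, and that $c$ is a polynomial of bounded degree. Then an algebraic point attaining the middle value can be found in expected polynomial time for fixed $m$ and $\epsilon$.*

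*Proof.* The displayed inequalities follow from Theorem 4.4. If $b=0$ and $c\ge0$, then $f(tx,d)\ge t^2f(x,d)$ for $0\le t\le1$, which gives the ratio. Each reduced problem has a fixed number of variables, so quantifier elimination solves it in polynomial time [8]. ∎

Each reduced problem is again a robust maximization of convex quadratic functions over a box, now of dimension independent of $n$. When $\mathcal D$ is finite, the method of [22] applies to it.

The domination in Theorem 4.4 is exact. Linear constraints and reverse convex quadratic constraints satisfied by $y$ can therefore be preserved as well, at the cost of one additional parameter each.

## 5 Limits of Approximation

In this section $X=[-1,1]^n$ and the $f_k$ are positive semidefinite forms. For $K=1$, every constant ratio greater than $2/\pi$ is NP-hard [13]. Hence the constant in Theorem 3.2, and the constant $\alpha$ in Theorem 4.4 for the cube, cannot be increased unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

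We now examine the dependence on $K$. We use the randomized exponential time hypothesis (ETH) in the form given by [18]: no randomized algorithm decides 3SAT in time $2^{o(s)}$, where $s$ is the number of variables plus the number of clauses.

**Theorem 5.1.** *The following hold even for forms of rank one.*

*(a) Under ETH, no algorithm with running time $2^{o(K)}\mathrm{poly}(L)$ attains a positive constant ratio for (RM).*

*(b) For every $\gamma\in(0,2)$, attaining the ratio $K^{-2+\gamma}$ is NP-hard.*

*Proof.* Take a 3SAT formula of size $s$ and a positive integer $H$. Use one coordinate $x_i$ for each variable and one further coordinate $x_0$. Define a pair $(u,v)$ of linear forms for each variable and each clause:

- For variable $i$, take $(2x_i-x_0,\ 2x_i+x_0)$.
- For a clause, take $(x_0,\ 2\ell+3x_0)$, where $\ell=\pm x_i\pm x_j\pm x_k$ is the sum of its literals.

For each pair and each $j=0,\dots,H$, include the candidate $\big(\frac jHu+(1-\frac jH)v\big)^2$. Thus $K=s(H+1)$.

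Suppose that the formula is satisfiable. Take $x_0=1$ and a satisfying assignment $x_i=\pm1$. In each pair, both forms have the same sign and absolute value at least $1$. So the optimal value is at least $1$.

Conversely, suppose that all candidates exceed $16/H^2$ at some $x\in X$. On $X$ we have $|u-v|\le8$. If a pair had $u(x)v(x)\le0$, one of its interpolating forms would be at most $4/H$ in absolute value. So $u(x)v(x)>0$ for every pair.

In particular $x_0\neq0$, and by symmetry we may assume $x_0>0$. The variable pairs give $|x_i|>x_0/2$. If the signs of the $x_i$ violated a clause, we would have $2\ell+3x_0<0$, which contradicts the pair of that clause. Hence the formula is satisfiable.

Any ratio greater than $16/H^2$ therefore decides 3SAT. For (a), take $H$ to be a large constant, so that $K=O(s)$. For (b), take $H=s^a$, where the integer $a$ satisfies $(a+1)(2-\gamma)<2a$. ∎

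Scaling the satisfying point into the Euclidean unit ball loses only a factor $s+1$ in value. So part (b) also holds on the ball, where it strengthens the inapproximability result of [19] and matches the exponent of [23].

The next result shows that the exponent $2$ is exact on the cube too. Its proof is an algorithmic version of the sign argument of Bang [4] and Ball [3].

**Proposition 5.2.** *The ratio $1/(8\pi K^2)$ can be attained in expected polynomial time.*

*Proof.* We may assume that every $Q_k$ is nonzero. Fact A gives points $x^k\in X$ with $f_k(x^k)\ge\frac1{2\pi}\max_Xf_k$. Let $u_k=Q_kx^k/\|Q_kx^k\|_1$. Since $\|Q_kx^k\|_1\ge f_k(x^k)$, Cauchy–Schwarz gives

$$f_k(x)\ge f_k(x^k)\,(u_k^\top x)^2 .$$

It suffices to find $x\in X$ with $|u_k^\top x|\ge1/(2K)$ for all $k$.

Let $D$ be diagonal with $D_{ii}=\sum_k|u_{ki}|$, omitting coordinates where this sum is zero. Then $\operatorname{tr}D=K$, so $u_k^\top D^{-1}u_k\ge1/K$ by Cauchy–Schwarz. For any signs $\sigma_k$, the point $x=D^{-1}\sum_k\sigma_ku_k$ lies in $X$ and satisfies $x^\top Dx\le K$.

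If $\sigma_ku_k^\top x<1/(2K)$ for some $k$, flip $\sigma_k$. This increases $x^\top Dx$ by $4(u_k^\top D^{-1}u_k-\sigma_ku_k^\top x)\ge2/K$. After at most $K^2/2$ flips we reach the required point. ∎

## 6 Concluding Remarks

For convex quadratic forms on a box, a fixed amount of ambiguity leaves the approximation threshold at $2/\pi$ in every dimension. The unavoidable cost of robustness is a running time exponential in the number of candidates. With linear terms, our guarantee is a comparison with the scaled feasible set, and we do not claim a ratio of optimal values.

The results are complexity statements. We have not optimized the exponents or run computational experiments. Theorems 3.2 and 5.1 determine the dependence on $K$ up to logarithmic factors in the exponent, while the best dependence on $m$ in Theorem 4.4 remains open.

## References

1. P. Austrin, S. Benabbas and K. Georgiou, *Better balance by being biased: a 0.8776-approximation for Max Bisection*, SODA 2013.
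2. B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. Syst. Sci. 74 (2008).
3. K. Ball, *The plank problem for symmetric bodies*, Invent. Math. 104 (1991).
4. T. Bang, *A solution of the "plank problem"*, Proc. Amer. Math. Soc. 2 (1951).
5. B. Barak, P. Raghavendra and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, FOCS 2011.
6. I. Bárány, *A generalization of Carathéodory's theorem*, Discrete Math. 40 (1982).
7. A. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom. 10 (1993).
8. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
9. A. Bhangale and S. Khot, *Simultaneous Max-Cut is harder to approximate than Max-Cut*, CCC 2020.
10. A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva and D. Thiruvenkatachari, *Near-optimal approximation algorithm for simultaneous Max-Cut*, SODA 2018.
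11. D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim. 26 (2016).
12. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
13. J. Briët, O. Regev and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput. 13 (2017); arXiv:1412.4413.
14. R. Chen, B. Lucier, Y. Singer and V. Syrgkanis, *Robust optimization for non-convex objectives*, NIPS 2017.
15. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
16. V. Guruswami and A. K. Sinop, *Faster SDP hierarchy solvers for local rounding algorithms*, FOCS 2012.
17. S. Haines, J. Loeppky, P. Tseng and X. Wang, *Convex relaxations of the weighted maxmin dispersion problem*, SIAM J. Optim. 23 (2013).
18. R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. Syst. Sci. 63 (2001).
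19. Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein, *Unsupervised SVMs: on the complexity of the furthest hyperplane problem*, COLT 2012.
20. D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math. 63 (1978).
21. L. Li, Y. Xia and Z. Xu, *Maximin dispersion over simple polyhedral domains: strong NP-completeness and exact algorithms*, arXiv:2611.22578 (2026).
22. F. Luo and S. Mehrotra, *A geometric branch and bound method for a class of robust maximization problems of convex functions*, arXiv:1911.08719 (2019).
23. Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng and S. Zhang, *Approximation bounds for quadratic optimization with homogeneous quadratic constraints*, SIAM J. Optim. 18 (2007).
24. A. Nemirovski, C. Roos and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program. 86 (1999).
25. Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw. 9 (1998).
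26. P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA 2012.
27. A. Saxena, P. Bonami and J. Lee, *Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations*, Math. Program. 124 (2010).
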